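# Exact Asymptotic Rank and Node Distribution of Skeletonized Interpolation between Mirror-Image Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skeletonized interpolation compresses a kernel by sampling it at a few nodes. We determine how many nodes are needed, and where they must lie, as the tolerance $\varepsilon$ tends to zero. The two clusters are Lipschitz bodies in $\mathbb R^d$, $d\ge2$, that are mirror images in a separating hyperplane. The kernel is radial. Up to an entire factor and an entire summand, it is a power or logarithmic singularity that is not polyharmonic. We prove that the rank is asymptotic to $\kappa\log^d(1/\varepsilon)$, and that the nodes of every stable skeleton of asymptotically minimal size follow one limiting measure, of mass $\kappa$. This is a Monge–Ampère measure that depends on the geometry and not on the kernel. We compute it explicitly for two balls, which may have different radii if the kernel is a pure power. The three-dimensional Laplace kernel is excluded between solids, but is covered between mirror-image plates that are coplanar or perpendicular.

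## 1. Introduction

Let $K$ be a kernel that is smooth on the product $X\times Y$ of two separated compact sets. Matrices sampled from $K$ are the off-diagonal blocks of discretized integral equations, and their numerical rank governs the cost of fast solvers. The Skeletonized Interpolation of Cambier and Darve [8] uses the approximation

$$K(x,y)\approx K(x,\widehat Y)\,K(\widehat X,\widehat Y)^{-1}K(\widehat X,y),\tag{1.1}$$

where the nodes $\widehat X,\widehat Y$ are extracted from Chebyshev grids by rank-revealing QR factorizations.

In their experiments the number of nodes follows the SVD rank closely, and the nodes gather where the clusters are nearest. Xu et al. [28] report the same directional bias. Neither paper predicts the number of nodes or their distribution. We determine both asymptotically for mirror-image clusters, including the two geometries whose ranks and nodes are plotted in [8].

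### 1.1. Notation

A *body* is the closure of a nonempty bounded open set with Lipschitz boundary. It need not be convex. Let $d\ge2$ and $\theta(x_1,x')=(-x_1,x')$. Unless stated otherwise,

$$X\subset\{x\in\mathbb R^d:x_1>0\}\ \text{ is a body},\qquad Y=\theta X .$$

A kernel is *admissible* if, with $R=|x-y|$,

$$K(x,y)=f(R)\,g(R)+g_0(R^2),$$

where $g,g_0$ are entire, possibly complex-valued, $g(0)\ne0$, and one of the following holds:

* $f(R)=R^{-\alpha}$ with $\alpha$ real and $\alpha\notin\{0,-2,-4,\dots\}\cup\{d-2,d-4,\dots\}$;
* $f(R)=R^{2j}\log R$ with $j\ge0$ an integer, $d$ odd and $g$ even.

The conditions on $\alpha$ and $d$ say that $f$ is not polyharmonic, that is, no power of the Laplacian annihilates $f(|x|)$ on $x\neq 0$. For $d=2$, examples are $R^{-1}$, $R^{-2}$, $R^{-3}$, $e^{-R}$ and $e^{i\omega R}/R$. For $d=3$, examples are $R^{-2}$, $R^{-3}$ and $\log R$.

The answer is expressed through the complex domain

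$$\mathcal T=\{z\in\mathbb C^d:\operatorname{Re}z_1>|\operatorname{Im}z'|\}.$$

Take the supremum of all plurisubharmonic (psh) functions $v\le0$ on $\mathcal T$ with $v\le-1$ on $X$. Its upper semicontinuous regularization is the *relative extremal function* $u_X$. In $n$ complex variables write $\mathrm{MA}(v)=\frac1{n!}(\frac i\pi\partial\bar\partial v)^n$, and set

$$\mu_X=2^{-d}\,\mathrm{MA}(u_X),\qquad \kappa(X)=\mu_X(X).\tag{1.2}$$

| Symbol | Meaning |
|---|---|
| $L$ | $\log(1/\varepsilon)$ |
| $r(K;\varepsilon)$ | Least $r$ such that $K$ is uniformly within $\varepsilon$ of a sum $\sum_{i\le r}a_i(x)b_i(y)$ with continuous factors |
| $r_{\rm SVD}(K;\varepsilon)$ | Number of singular values above $\varepsilon$ of the integral operator $L^2(Y)\to L^2(X)$ |
| $z\cdot w$ | $\sum_j z_jw_j$, without conjugation |
| $\mathcal V_L(K)$ | The penalized volume (2.1) |

*Table 1. Notation.*

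### 1.2. Previous work

For the Cauchy kernel in one complex variable, the picture is classical. The rank is governed by Zolotarev numbers and the capacity of a condenser, and extremal nodes follow its equilibrium measure [1, 3, 21]. Webb [27] extends the rank bounds to other analytic kernels. For admissible kernels with $d\ge2$, polynomial interpolation gives $r=O(L^d)$. We know of no earlier determination of the constant or of the node distribution. Determinant arguments give error bounds for pivoted LU [13] and for kernel interpolation at approximate Fekete points [18].

The closest results are in several complex variables. Zakharyuta and Nivoche [29, 23] proved that the widths of the class of bounded holomorphic functions are governed by a Monge–Ampère capacity; see also [2, 11]. Berman, Boucksom and Witt Nyström [6, 7] proved that polynomial Fekete points equidistribute. We use the main theorems of [6] and adapt the variational argument of [7].

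The positivity of $|x-\theta x'|^{-\alpha}$ for $\alpha>d-2$, and its relation to conformal symmetry, are also known [12, 22]. For these pure powers, our rank formula can be obtained by combining [10] with [2], although we have not seen this recorded.

### 1.3. Contribution

#### 1.3.1. Overview of the results

For every admissible kernel on $X\times\theta X$ we prove the following.

1. **Rank.** Both $r(K;\varepsilon)$ and $r_{\rm SVD}(K;\varepsilon)$ are asymptotic to $\kappa(X)L^d$ (Theorem 2.6).
2. **Nodes.** Every stable skeleton has asymptotic node density at least $L^d\mu_X$. If its size is asymptotically minimal, it has exactly that density (Theorem 3.1). For boxes, this applies to the algorithm of [8] run on grids that resolve the kernel to the tolerance.
3. **Crowding.** The measure $\mu_X$ is at least an explicit constant times $x_1^{-d}\,dx$ on $X$ (Proposition 5.2).
4. **Balls.** For two balls, $\mu_X$ is given by an explicit integral (Theorem 5.3). For pure powers, this gives the sharp asymptotic rank bound for arbitrary clusters inside any two given disjoint balls.

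In addition, a stable skeleton computed for one power $R^{-\alpha}$, $\alpha>d-2$, can be reused in (1.1) for every other such power, with asymptotically the same number of correct digits (Theorem 4.1).

#### 1.3.2. Distinguishing features of the argument

An admissible kernel may be indefinite or oscillatory, so its singular values are not directly the widths of a function class. We work with determinants instead.

All kernels holomorphic on $\mathcal T\times\mathcal T$ obey a common determinant bound, and the pure singularity $f$ attains it. We join $f$ to $K$ by a complex dilation parameter. The two-constants theorem then shows that the bound is nearly attained at some dilation close to $1$, and monotonicity in $X$ removes that dilation. Differentiating a weighted form of the same bound locates the nodes.

#### 1.3.3. Organization of the paper

Section 2 treats the rank and Section 3 the nodes. Section 4 concerns the reuse of nodes, and Section 5 works out simple geometries. The longer proofs are in the appendix.

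## 2. The asymptotic rank

In the proofs we take $L$ to be an integer. Rounding changes $\varepsilon$ by a bounded factor, which affects none of the statements.

### 2.1. Skeletonization results

Fix $n\ge1$. A continuous kernel on a product of compact sets is *tame*, with constant $C\ge1$, if $|K|\le C$ and $r(K;e^{-s})\le C(1+s)^n$ for all $s\ge0$. Define

$$\mathcal V_L(K)=\log\ \sup_{m\ge0}\ \sup_{x_i,y_j}\ e^{mL}\,\big|\det\big(K(x_i,y_j)\big)_{i,j\le m}\big|,\tag{2.1}$$

where the empty determinant is $1$. The next lemma is the maximum-volume principle [15], in a penalized form similar to that of [25].

**Lemma 2.1 (Volume and rank).** *Let $K$ be tame. The supremum in (2.1) is attained, at sets $\widehat X,\widehat Y$ of size $m=O((1+L)^n)$. For these sets, (1.1) has error at most $e^{-L}$, and the entries of $K(x,\widehat Y)K(\widehat X,\widehat Y)^{-1}$ have modulus at most $1$. If $m\geq 1$, then $m\le r(K;e^{-L}/2m^2)$. For $L\ge 2$,*

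$$\mathcal V_L(K)=\int_0^L r(K;e^{-s})\,ds+O(L^n\log L).\tag{2.2}$$

*The implied constants depend only on $C$ and $n$.*

*Proof.* Let $A$ be an $m\times m$ submatrix with $m$ large, and choose $s$ with $C(1+s)^n=m/2$. All singular values of $A$ are at most $Cm$, and at least half of them are at most $me^{-s}$. Hence $|\det A|\le(Cm)^m\exp(-cm^{1+1/n})$. Only sizes $m=O((1+L)^n)$ can therefore compete with the empty matrix, and the supremum is attained by compactness.

Let $A$ be a maximizer. Adding a pair $(x,y)$ multiplies the objective by $e^L$ times the modulus of the error of (1.1) at $(x,y)$. Replacing $x_i$ by $x$ multiplies it by the modulus of the $i$th entry of $K(x,\widehat Y)A^{-1}$. Deleting row $i$ and column $j$ multiplies it by $e^{-L}|(A^{-1})_{ji}|$. All three factors are at most $1$.

The last bound gives $\sigma_{\min}(A)\ge e^{-L}/m$. An approximation of rank less than $m$ with error $\delta$ would give $\sigma_{\min}(A)\le m\delta$. Thus

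$$r(K;e^{-L})\le m\le r(K;e^{-L}/2m^2).$$

This argument applies at every real level $s\ge 0$. The function $s\mapsto\mathcal V_s$ is piecewise linear, its slope is the size of a maximizer, and $\mathcal V_0=O(1)$. Integration gives (2.2). ∎

We use two consequences of (2.2). First, since $r$ is monotone in the tolerance,

$$\mathcal V_L(K)\sim\frac{\kappa L^{n+1}}{n+1}\quad\Longleftrightarrow\quad r(K;e^{-L})\sim\kappa L^n .\tag{2.3}$$

Second, let $K,K'$ be uniformly tame kernels that may depend on $L$. Suppose that $r(K';e^{-s+o(L)})\le r(K;e^{-s})+o(L^n)$ uniformly for $0\le s\le L$. Then

$$\mathcal V_L(K')\le\mathcal V_L(K)+o(L^{n+1}).\tag{2.4}$$

### 2.2. Link with the continuous SVD

**Lemma 2.2.** *Let $K$ be tame and smooth near a product of two bodies. There is a constant $C$ such that, for all $\eta>0$, all integers $m\ge0$ and all sufficiently small $\varepsilon$,*

$$r(\Delta_x^mK;\varepsilon^{1-\eta})\le r_{\rm SVD}(K;\varepsilon)\le r(K;\varepsilon/C).$$

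*Proof.* The second inequality holds because the uniform norm controls the operator norm. It implies $\sum_j\sigma_j^\gamma<\infty$ for every $\gamma>0$.

A normalized singular function is $\sigma_j^{-1}$ times an integral of $K$ against a unit vector, so its $H^k$ norm is at most $C_k/\sigma_j$ for every $k$. Interpolate with its $L^2$ norm and apply the Sobolev embedding. This bounds its $C^{2m}$ norm by $C_\gamma\sigma_j^{-\gamma}$. The part of the SVD with $\sigma_j\le\varepsilon$ therefore contributes at most $C\sum_{\sigma_j\le\varepsilon}\sigma_j^{1-2\gamma}\le C'\varepsilon^{1-3\gamma}$ to $\Delta_x^mK$. Take $\gamma<\eta/3$. ∎

### 2.3. Results for holomorphic kernels

Let $\Omega\subset\mathbb C^n$ be the open unit ball of a complex norm $\|\cdot\|$, and let $Z\subset\Omega\cap\mathbb R^n$ be a body. Define $u_Z$ relative to $\Omega$ as in Section 1.1, and put $\mu=2^{-n}\mathrm{MA}(u_Z)$ and $\kappa=\mu(Z)$. We use the following standard facts [4, 17].

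* **(P1)** The measure $\mu$ is carried by $Z$, and $0<\kappa<\infty$. On $Z$ we have $u_Z=-1$ outside a pluripolar set. Monge–Ampère measures of locally bounded psh functions do not charge pluripolar sets.
* **(P2)** If compact sets $Z_j$ increase to $E\Subset\Omega$, then $u_{Z_j}\downarrow u_E$ and $\mathrm{MA}(u_{Z_j})\to\mathrm{MA}(u_E)$ weakly.
* **(P3)** If $v\le w$ are locally bounded psh functions, then $\mathrm{MA}(v)\le\mathrm{MA}(w)$ on $\{v=w\}$. This is a case of Demailly's inequality.

Let $\rho=\max_Z\|z\|<1$, and fix an integer $M$ with $\rho^M\le e^{-4}$. Give $\Omega$ normalized Lebesgue measure. Let $\mathbf p(z)$ be the vector of values of an $L^2(\Omega)$-orthonormal basis of the polynomials of degree at most $ML$. For real $\varphi\in C(Z)$ put

$$\mathcal G_L(\varphi)=\log\ \max_{m\ge0}\ \max_{z_i\in Z}\ e^{L\sum_i\varphi(z_i)}\,|\mathbf p(z_1)\wedge\dots\wedge\mathbf p(z_m)| .$$

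**Lemma 2.3 (Gram volumes).** *The limit $\Phi(\varphi)=\lim L^{-n-1}\mathcal G_L(\varphi)$ exists. Moreover, for real $\psi\in C(Z)$,*

$$\Phi(\tfrac12)=\frac{\kappa}{2(n+1)},\qquad \frac{d}{dt}\Big|_{t=0}\Phi(\tfrac12+t\psi)=\int\psi\,d\mu .$$

The proof, in Appendix A.1, is a reduction to [6].

Call a kernel holomorphic on $\Omega\times\Omega$ *of Bergman type* if

$$K(z,w)=\sum_i\beta_i\,p_i(z)\overline{p_i(\bar w)},\qquad \beta_i\ge c\,(1+\deg p_i)^{-C},$$

where $c>0$ and the $p_i$ are homogeneous polynomials forming an $L^2(\Omega)$-orthonormal basis of all polynomials. The next lemma gains accuracy from both variables at once. In one variable this idea goes back to Parfenov [24].

**Lemma 2.4 (A common bound).** *Let $K$ be holomorphic on $\Omega\times\Omega$, and restrict it to $Z\times Z$. Then $K$ is tame, and for every continuous $\psi\ge0$,*

$$\mathcal V_L\big(e^{-L\psi(z)}K(z,w)\big)\le\big(\Phi(\tfrac12-\psi)+\Phi(\tfrac12)+o(1)\big)L^{n+1}.\tag{2.5}$$

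*Both statements are uniform over locally bounded families of kernels. If $K$ is of Bergman type, then $r(K;e^{-L})\sim\kappa L^n$.*

*Proof.* Expand $K=\sum K_{ij}$, where $K_{ij}$ is homogeneous of degree $i$ in $z$ and $j$ in $w$. For every $\gamma<1$, Cauchy's estimates give

$$|K_{ij}(z,w)|\le C_\gamma\gamma^{-i-j}\|z\|^i\|w\|^j .$$

Let $K^L$ be the sum over $i,j\le ML$. The choice $\gamma=\rho^{1/4}$ shows that $K$ and $K^L$ are uniformly tame and differ by $O(e^{-3L})$ on $Z\times Z$. Letting $\gamma\to1$ shows that $|K^L|\le e^{o(L)}$ on $\Omega\times\Omega$. Hence, on $Z\times Z$,

$$K(z,w)=\mathbf p(z)^\top B\,\mathbf p(w)+O(e^{-3L}),\qquad \|B\|_2\le e^{o(L)}.\tag{2.6}$$

By (2.4), we may replace $K$ by $K^L$ in (2.5). A nonzero determinant of $K^L$ has size $m=O(L^n)$, and

$$|\det K^L(z_i,w_j)|\le\|B\|_2^m\,\Big|\bigwedge_i\mathbf p(z_i)\Big|\,\Big|\bigwedge_j\mathbf p(w_j)\Big| .$$

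Splitting the factor $e^{mL}$ equally between the two wedge products gives (2.5).

If $K$ is of Bergman type, take $w_i=z_i$. These points are real, so

$$\det K^L(z_i,z_j)\ge \big(c(1+ML)^{-C}\big)^m\Big|\bigwedge_i\mathbf p(z_i)\Big|^2 .$$

Thus $\mathcal V_L(K)\ge2\mathcal G_L(\frac12)-o(L^{n+1})$. Combine this with (2.5) for $\psi=0$, Lemma 2.3 and (2.3). ∎

### 2.4. From mirror images to a bounded domain

The *Lie ball* is the unit ball $\Omega\subset\mathbb C^d$ of the norm

$$\|z\|^2=|z|^2+\sqrt{|z|^4-|z\cdot z|^2}.$$

Put

$$q(z)=z\cdot z+2z_1+1,\qquad \tau(z)=\frac{(z\cdot z-1,\;2z')}{q(z)},\qquad h(z,w)=1-2z\cdot w+(z\cdot z)(w\cdot w).$$

We need two classical facts from the work of Faraut and Korányi [10].

* The Cayley transform $\tau$ maps $\mathcal T$ biholomorphically onto $\Omega$. On real points it is a Möbius map from the half-space onto the unit ball.
* The polynomials are the $L^2(\Omega)$-orthogonal sum of spaces indexed by integers $m_1\ge m_2\ge0$, each consisting of homogeneous polynomials of degree $m_1+m_2$. If $H_{m_1,m_2}$ are their reproducing kernels and $(\cdot)_m$ is the rising factorial, then

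$$h(z,w)^{-\nu}=\sum_{m_1\ge m_2\ge0}\frac{(\nu)_{m_1}\,(\nu-\frac d2+1)_{m_2}}{(d)_{m_1}\,(\frac d2+1)_{m_2}}\,H_{m_1,m_2}(z,\bar w).\tag{2.7}$$

For $d=2$, the Lie ball is the bidisc in the coordinates $z_1\pm iz_2$, and (2.7) is a product of two binomial series.

We identify a kernel $K$ on $X\times\theta X$ with the kernel $K(\tau^{-1}z,\theta\tau^{-1}w)$ on $Z\times Z$, where $Z=\tau(X)$ and $n=d$. This preserves $r$ and $\mathcal V_L$, and it carries $\mu_X$ to $\mu$.

**Lemma 2.5.** *If $k$ is holomorphic for $\operatorname{Re}R>0$, then $k(|x-y|)$ extends holomorphically to $\Omega\times\Omega$. If $\alpha>d-2$, then $|x-y|^{-\alpha}=c(z)c(w)h(z,w)^{-\alpha/2}$, where $c$ is positive and continuous on $Z$ and $h^{-\alpha/2}$ is of Bergman type.*

*Proof.* For $z,w\in\mathcal T$, the point $\zeta=z-\theta w$ lies in $\mathcal T$. Write $\zeta_1=a+ib$ and $\zeta'=v+iv'$, so that $a>|v'|$. If $\zeta\cdot\zeta$ is real, then $ab=-v\cdot v'$. This gives $|b|\le|v|$, and hence

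$$\zeta\cdot\zeta=a^2-|v'|^2+|v|^2-b^2>0 .$$

So $\zeta\cdot\zeta$ avoids $(-\infty,0]$, and $R=\sqrt{\zeta\cdot\zeta}$ is holomorphic with positive real part.

Next, $\tau z\cdot\tau z=1-4z_1/q(z)$ and $(\tau z-\tau w)\cdot(\tau z-\tau w)=4(z-w)\cdot(z-w)/(q(z)q(w))$. Together these give

$$h(\tau z,\tau w)=\frac{4\,\zeta\cdot\zeta}{q(z)q(w)} .$$

For $\nu>d/2-1$, the coefficients in (2.7) are positive and, by Stirling's formula, bounded below by a negative power of $2+m_1+m_2$ times a constant. ∎

### 2.5. The rank theorem

**Theorem 2.6 (Asymptotic rank).** *Let $X\subset\{x_1>0\}$ be a body and let $K$ be admissible. On $X\times\theta X$, as $\varepsilon\to0$,*

$$r(K;\varepsilon)\sim r_{\rm SVD}(K;\varepsilon)\sim\kappa(X)\log^d(1/\varepsilon).$$

*Equivalently, the singular values satisfy $-\log\sigma_j\sim(j/\kappa(X))^{1/d}$.*

The proof is in Appendix A.2.

The exclusion of polyharmonic $f$ is necessary. Suppose that $f$ is polyharmonic and $g$ is even. Truncating the series of $g$ and $g_0$ approximates $K$ within $e^{-2L}$ by a kernel annihilated by $\Delta_x^J$, with $J=o(L)$. These truncations are uniformly bounded on a fixed complex neighborhood. Their local Taylor polynomials in $x$, of degree $O(L)$, are also annihilated by $\Delta^J$, so they lie in spaces of dimension $O(JL^{d-1})$. A fixed partition of unity then gives $r(K;\varepsilon)=o(L^d)$.

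## 3. The distribution of the nodes

A family of finite sets $\widehat X=\widehat X_\varepsilon\subset X$ is a *stable skeleton* if there are continuous functions $\ell_{\hat x}$ such that, uniformly on $X\times Y$,

$$\Big|K(x,y)-\sum_{\hat x\in\widehat X}\ell_{\hat x}(x)K(\hat x,y)\Big|\le\varepsilon^{1-o(1)},\qquad \sum_{\hat x\in\widehat X}|\ell_{\hat x}(x)|\le\varepsilon^{-o(1)}.\tag{3.1}$$

It is *minimal* if $|\widehat X|\le(1+o(1))\,r(K;\varepsilon)$. For admissible kernels, Lemma 2.1 and Theorem 2.6 show that minimal stable skeletons exist.

**Theorem 3.1 (Node distribution).** *Under the hypotheses of Theorem 2.6, every stable skeleton satisfies*

$$\liminf_{\varepsilon\to0}\ L^{-d}\sum_{\hat x\in\widehat X}\psi(\hat x)\ \ge\ \int\psi\,d\mu_X\qquad\text{for all continuous }\psi\ge0.\tag{3.2}$$

*If the skeleton is also minimal, then $L^{-d}\sum_{\hat x}\delta_{\hat x}\to\mu_X$ weakly.*

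Inequality (3.2) is a necessary density condition in the spirit of Landau [20]. Extra nodes in one region cannot compensate for missing nodes in another.

*Proof.* Let $\widehat K$ be the restriction of $K$ to $\widehat X\times Y$. Substituting a low-rank approximation of $\widehat K$ into (3.1) gives $r(K;e^{-s+o(L)})\le r(\widehat K;e^{-s})$ for $0\le s\le L$. By (2.4), (2.3) and Theorem 2.6,

$$\mathcal V_L(\widehat K)\ge\big(2\Phi(\tfrac12)-o(1)\big)L^{d+1}.\tag{3.3}$$

A nonzero determinant uses each node at most once. Therefore, for $t>0$,

$$\mathcal V_L(\widehat K)-tL\sum_{\hat x}\psi(\hat x)\le\mathcal V_L(e^{-tL\psi}\widehat K)\le\mathcal V_L(e^{-tL\psi}K).$$

Insert (3.3) on the left and (2.5) on the right. This gives

$$\liminf L^{-d}\sum_{\hat x}\psi(\hat x)\ge\frac{\Phi(\frac12)-\Phi(\frac12-t\psi)}{t}.$$

Letting $t\to0$ proves (3.2), by Lemma 2.3. For a minimal skeleton, $|\widehat X|\le(\kappa(X)+o(1))L^d$. Applying (3.2) to $\max\psi-\psi$ then gives the matching upper bound. ∎

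**Corollary 3.2 (Two algorithms).** *Let $Y=\theta X$. In each case below, $|\widehat X|\sim\kappa(X)L^d$ and $L^{-d}\sum_{\hat x}\delta_{\hat x}\to\mu_X$ weakly.*

1. *$X$ is a box, $K$ is admissible, and $\widehat X$ is selected as in [8] by a strong rank-revealing QR, stopped at the first rank whose remainder is at most $\varepsilon$. The Chebyshev grids have size polynomial in $L$ and interpolation error at most $\varepsilon$.*
2. *$X$ is a body, $K=R^{-\alpha}$ with $\alpha>d-2$, and $\widehat X$ is selected by Cholesky elimination of $K(x,\theta x')$ with largest diagonal pivots, stopped when the residual is at most $\varepsilon$.*

*Proof.* 1. By [16], the rank-$m$ factorization expresses all rows of the weighted node matrix $K_w$ through $m$ of its rows. The coefficients are at most $L^{O(1)}$ and the remainder is at most $L^{O(1)}\sigma_{m+1}(K_w)$. The weights, their reciprocals and the Chebyshev Lebesgue constants are also at most $L^{O(1)}$. Removing the weights and interpolating in $x$ and $y$ gives (3.1).

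If $m\ge r(K;\delta)$, then $\sigma_{m+1}(K_w)\le C\delta$. Hence $|\widehat X|\le r(K;\varepsilon L^{-O(1)})$, so the skeleton is minimal. Padding $\widehat X$ to the size of $\widehat Y$ adds only $o(L^d)$ nodes.

2. The kernel is a Gram kernel by Lemma 2.5. Let $\pi_1\ge\pi_2\ge\cdots$ be the pivots. Greedy selection of $m$ vectors attains at least $1/m!$ of the largest volume [9]. So $\pi_1\cdots\pi_m$ is at least $(m!)^{-2}$ times the modulus of every $m\times m$ determinant, and

$$\sum_j\log_+(e^L\pi_j)=\mathcal V_L(K)+O(L^d\log L).$$

As in (2.3), it follows that $|\widehat X|=\#\{j:\pi_j>e^{-L}\}\sim\kappa(X)L^d$. The same identity gives (3.3), which is all that the rest of the proof of Theorem 3.1 uses. ∎

## 4. The nodes as a kernel-independent interpolation rule

The limiting measure does not depend on the kernel. In the following sense, the nodes themselves can also be reused.

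**Theorem 4.1 (Reuse of nodes).** *Let $\widehat X$ be a stable skeleton for $R^{-\alpha}$ on $X\times\theta X$, where $\alpha>d-2$, and put $\widehat Y=\theta\widehat X$. Fix $K'=k(|x-y|)$ with $k$ holomorphic for $\operatorname{Re}R>0$.*

1. *The samples $K'(\widehat X,y)$ and $K'(x,\widehat Y)$ give an approximation of $K'$ of rank at most $2|\widehat X|$ and uniform error at most $\varepsilon^{1-o(1)}$. The formula is linear and does not depend on $k$.*
2. *If $K'(x,\theta x')$ is positive definite on $X$, then (1.1) for $K'$ has uniform error at most $\varepsilon^{1-o(1)}$. This includes every $R^{-\alpha'}$ with $\alpha'>d-2$.*

*Proof.* Work on $Z$. We may take the $\ell_{\hat x}$ real and absorb into them the factors $c$ of Lemma 2.5. The functional

$$\Lambda_z=\delta_z-\sum_{\hat x}\ell_{\hat x}(z)\,\delta_{\hat x}$$

has total variation at most $e^{o(L)}$. It maps $h(\cdot,w)^{-\alpha/2}$ to a number of modulus at most $e^{-L+o(L)}$, for every $w\in Z$. Applying it in the second variable as well gives $\sum_i\beta_i|\Lambda_zp_i|^2\le e^{-L+o(L)}$. Hence $|\Lambda_z\mathbf p|\le e^{-L/2+o(L)}$. By (2.6) for $K'$,

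$$|(\Lambda_z\otimes\Lambda_w)K'|\le e^{-L+o(L)}.$$

The difference $K'(z,w)-(\Lambda_z\otimes\Lambda_w)K'$ equals

$$\sum_{\hat x}\ell_{\hat x}(z)K'(\hat x,w)+\sum_{\hat x}\big[\Lambda_zK'(\cdot,\hat x)\big]\,\ell_{\hat x}(w).$$

This is a blended interpolant in the sense of Gordon [14], and it proves part 1.

In part 2, the residual of (1.1) is a positive semidefinite Schur complement. Its diagonal value at $z$ is the minimum of the quadratic form of $K'$ over all functionals $\delta_z-\sum c_{\hat x}\delta_{\hat x}$. It is therefore at most $(\Lambda_z\otimes\Lambda_z)K'$. The Cauchy–Schwarz inequality bounds the off-diagonal values. ∎

## 5. Simple geometries

### 5.1. Crowding near the mirror

Densities can be read off from normal derivatives, by an argument of Bedford and Taylor [5].

**Lemma 5.1.** *Let $v$ be psh near an open set $O\subset\mathbb R^d$. Suppose that $v=0$ on $O$ and $v(x+i\eta)=H_x(\eta)+o(|\eta|)$ locally uniformly, where $H_x$ is a norm depending continuously on $x$. Let $C_x$ be the convex body with support function $H_x$. Then $\mathrm{MA}(v)=(2\pi)^{-d}\operatorname{vol}(C_x)\,dx$ on $O$.*

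*Proof.* For a convex function of $\operatorname{Im}z$, the measure $\mathrm{MA}$ is the product of $(2\pi)^{-d}dx$ with the real Monge–Ampère measure. For $H_{x_0}(\operatorname{Im}z)$, the latter is $\operatorname{vol}(C_{x_0})\delta_0$. Near $x_0$, the function $v$ lies between $(1\pm\delta)H_{x_0}(\operatorname{Im}z)$, with equality at real points. Apply (P3) and let $\delta\to0$. ∎

**Proposition 5.2.** *Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$. For every body $X\subset\{x_1>0\}$,*

$$\mu_X\ \ge\ \frac{\omega_d}{(2\pi^2)^d}\,\frac{dx}{x_1^d}\qquad\text{on }X .$$

*Proof.* The inversion $z\mapsto z/(z\cdot z)$ preserves $\mathcal T$, because $\tau$ conjugates it to $\theta$. So for each real point $p$ with $p_1=0$, the function

$$A_p(z)=\arg\frac{z_1}{(z-p)\cdot(z-p)}$$

is pluriharmonic on $\mathcal T$, bounded by $\pi/2$, and zero at real points. The derivatives of these functions are locally bounded, uniformly in $p$. With $\mathbf n=(x-p)/|x-p|$,

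$$A_p(x+i\eta)=x_1^{-1}\,\eta\cdot(\mathbf e_1-2n_1\mathbf n)+O(|\eta|^2).$$

As $p$ varies, the vectors $\mathbf e_1-2n_1\mathbf n$ are dense in the unit sphere. Thus $v=\frac2\pi\sup_pA_p$ is continuous and psh, and $v(x+i\eta)=2|\eta|/(\pi x_1)+O(|\eta|^2)$.

We have $v-1\le u_X$, with equality on $X$ outside a pluripolar set. The result follows from (P1), (P3), Lemma 5.1 and (1.2). ∎

By Theorem 3.1, the nodes of every stable skeleton must therefore crowd into any part of $X$ that comes close to the mirror.

### 5.2. Two balls

Take two disjoint closed balls with radii $\rho_1,\rho_2$ and centers at distance $D$. Define $b>0$ by

$$\cosh b=\frac{D^2-\rho_1^2-\rho_2^2}{2\rho_1\rho_2}.$$

This is their inversive distance, a Möbius invariant. A Möbius map takes the first ball to $Z=\{|x|\le e^{-b/2}\}$ and the second to $\{|x|\ge e^{b/2}\}\cup\{\infty\}$. For $x\in Z\setminus\{0\}$ and $\xi\in\mathbb R^d$, put

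$$\Sigma(x,\xi)=\int_0^b\left(|x\wedge\xi|^2+|x|^2|\xi|^2\,\frac{\cosh(2\log|x|)-\cosh b}{\cosh b-\cosh v}\right)^{1/2}dv .$$

**Theorem 5.3 (Two balls).** *Let $K$ be admissible. Assume that the radii are equal or that $K=R^{-\alpha}$. Then the conclusions of Theorems 2.6 and 3.1 hold for the two balls. In the coordinates of $Z$, the limiting measure is*

$$d\mu=(2\pi)^{-d}\operatorname{vol}\{\xi:\Sigma(x,\xi)\le1\}\,dx .$$

*In particular,*

$$r(K;\varepsilon)\sim(2\pi)^{-d}\operatorname{vol}\big\{(x,\xi)\in Z\times\mathbb R^d:\Sigma(x,\xi)\le\log(1/\varepsilon)\big\}.$$

The proof is in Appendix A.3. Since $r$ can only decrease under restriction, this formula is an asymptotic upper bound for all clusters inside the two balls, symmetric or not. No smaller constant is valid for all such clusters.

### 5.3. Squares and plates

The first experiment of [8] uses $1/R$ on $[0,1]^2\times[2,3]^2$. These squares are mirror images in the line $x_1+x_2=3$, so Sections 2 and 3 apply directly.

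The second experiment uses $1/R$ between perpendicular plates in $\mathbb R^3$. After a translation, the plates are

$$X=\{(0,v,s):(s,v)\in P\},\qquad Y=\{(s,v,0):(s,v)\in P\},$$

where $P\subset\{s>0\}$ is a planar body. Let $\Omega$ be the Euclidean unit ball of $\mathbb C^2$, and let $Z=\tau_0(P)$, where

$$\tau_0(s,v)=\frac{(s^2+v^2-1,\;2v)}{s^2+v^2+1}.$$

**Proposition 5.4.** *Let $K=R^{-\alpha}g(R)+g_0(R^2)$, with $\alpha>0$, $g,g_0$ entire and $g(0)\neq0$. For these plates, the conclusions of Theorems 2.6 and 3.1 hold with exponent $2$ in place of $d$. In the coordinates of $Z$, the limiting measure is $\frac14\mathrm{MA}(u_Z)$.*

*Proof.* The map $\tau_0$ is a diffeomorphism from the half-plane onto the real unit disc. For $z=\tau_0(s,v)$ and $w=\tau_0(s',v')$,

$$R^2=s^2+s'^2+(v-v')^2=\frac{2(1-z\cdot w)}{(1-z_1)(1-w_1)}.$$

The right side has a holomorphic logarithm on $\Omega\times\Omega$, so $R^{-\alpha}g(tR)$ is holomorphic there for every $t\in\mathbb C$. The binomial series shows that $(1-z\cdot w)^{-\alpha/2}$ is of Bergman type, with coefficients $(\alpha/2)_m/(3)_m$ in degree $m$.

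Lemma 2.4 now gives Step 1 of Appendix A.2. Dilations about the origin preserve both planes, so the remaining steps and the proof of Theorem 3.1 apply with $n=2$. ∎

## 6. Conclusion

For admissible kernels between mirror-image bodies, one measure determines both the rank and the nodes of skeletonized interpolation to leading order. The measure depends only on the geometry, and for two balls it is explicit.

The results are asymptotic, and we give no rate of convergence. We have not proved that the limits exist for two arbitrary bodies without a symmetry. Polyharmonic kernels between solids have rank of lower order and are outside these theorems.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.3

For $\gamma<1$ and a polynomial $F$ of degree at most $ML$, Bernstein's inequality on complex lines through $0$ gives

$$\max_{\overline\Omega}|F|\le\gamma^{-ML}\max_{\gamma\overline\Omega}|F|\le C_\gamma\gamma^{-ML}\|F\|_{L^2(\Omega)}.$$

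Hence $\max_{\overline\Omega}|\mathbf p|\le e^{o(L)}$. This is the Bernstein–Markov property.

We can therefore apply Corollary A and Theorem B of [6] to the line bundle $\mathcal O(M)$ on $\mathbb P^n$. In our normalization they state the following. Let $E\subset\mathbb C^n$ be compact and nonpluripolar, let $w\in C(E)$ be real, and let $N$ be the length of $\mathbf p$. Put

$$W_L(w)=\max_{z_1,\dots,z_N\in E}|\det(\mathbf p(z_1),\dots,\mathbf p(z_N))|\,e^{-L\sum w(z_i)} .$$

Then $\mathcal F(w)=\lim L^{-n-1}\log W_L(w)$ exists, and for real $v\in C(E)$,

$$\frac d{dt}\Big|_{t=0}\mathcal F(w+tv)=-\int v\,\mathrm{MA}(Pw).$$

Here $Pw$ is the regularized supremum of the psh functions on $\mathbb C^n$ that are at most $w$ on $E$ and at most $M\log_+|z|+O(1)$ everywhere.

Take $E=\partial\Omega\cup Z$, with $w=0$ on $\partial\Omega$ and $w=-\varphi$ on $Z$. Hadamard's inequality, applied to the columns from $\partial\Omega$, gives $\log W_L(w)\le\mathcal G_L(\varphi)+o(L^{n+1})$.

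Conversely, a polynomial of unit $L^2$ norm has modulus at least $1$ somewhere on $\partial\Omega$. So every proper subspace of $\mathbb C^N$ is at distance at least $1$ from some $\mathbf p(\zeta)$ with $\zeta\in\partial\Omega$. A maximizer for $\mathcal G_L(\varphi)$ can thus be completed to $N$ points without decreasing its volume. Therefore $\Phi(\varphi)=\mathcal F(w)$.

Now let $\varphi$ be a constant $a\in(0,1]$. We claim that $Pw=a\,u_Z$ on $\Omega$. Every competitor for $Pw$ is nonpositive on $\Omega$ by the maximum principle, which gives $Pw\le a\,u_Z$. If $v$ is a competitor for $u_Z$, take $\max(av,M\log\|z\|)$ on $\Omega$ and $M\log\|z\|$ outside. This function is psh. It is a competitor for $Pw$ because $\rho^M\le e^{-a}$, and the claim follows.

Consequently,

$$\frac d{dt}\Big|_{t=0}\Phi(a+t\psi)=a^n\int_Z\psi\,\mathrm{MA}(u_Z)=(2a)^n\int\psi\,d\mu .$$

The functional $\Phi$ is Lipschitz, and $\Phi(0)=0$ because $0\le\mathcal G_L(0)\le o(L^{n+1})$. Taking $\psi=1$ and integrating over $0<a\le\frac12$ gives the value of $\Phi(\frac12)$. ∎

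### A.2. Proof of Theorem 2.6

By Lemmas 2.3–2.5, $\mathcal V_L(K)\le(\kappa(X)/(d+1)+o(1))L^{d+1}$. By (2.3) and Lemma 2.2, it suffices to prove the reverse inequality.

*Step 1: the pure singularity.* For $R^{-\alpha}$ with $\alpha>d-2$, the theorem follows from Lemmas 2.4 and 2.5. In general, we have

$$\Delta R^{-\alpha}=\alpha(\alpha+2-d)R^{-\alpha-2},\qquad \Delta\log R=(d-2)R^{-2},$$

and $\Delta^j(R^{2j}\log R)=c\log R+c'$ with $c\ne0$. So for every admissible $f$, some $\Delta^mf$ is a nonzero multiple of a power $R^{-\alpha'}$ with $\alpha'>d-2$. Lemma 2.2 gives $\liminf L^{-d}r(f;e^{-L})\ge\kappa(X)$. By (2.2), the theorem holds for $f$ on every body.

*Step 2: a holomorphic family.* Fix a body $X'\subset\operatorname{int}X$ and put $c_*=\kappa(X')/(d+1)$. Choose $0<\eta<1$ such that $tX'\subset X$ for all $t\in I=[1,1+\eta]$. On $X'\times\theta X'$ consider

$$K_t(x,y)=f(R)\,g(tR),\qquad t\in\mathbb C .$$

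For $|t|\le2$, these kernels form a locally bounded holomorphic family on $\Omega\times\Omega$. Let $(x_i),(y_j)$ be a maximizer for $\mathcal V_L(K_0)$, of size $m$, and define the entire function

$$F_L(t)=e^{mL}\det\big(K_t(x_i,y_j)\big).$$

Step 1 and Lemma 2.4 give

$$\log|F_L(0)|=(c_*+o(1))L^{d+1},\qquad \max_{|t|\le2}\log|F_L(t)|\le(c_*+o(1))L^{d+1}.$$

Let $\omega>0$ be the harmonic measure of $I$, seen from $0$, in $\{|t|<2\}\setminus I$. It does not depend on $L$. The two-constants theorem [26] states that

$$\log|F_L(0)|\le\omega\max_I\log|F_L|+(1-\omega)\max_{|t|\le2}\log|F_L| .$$

Hence there are $t_L\in I$ with

$$\mathcal V_L(K_{t_L})\ge\log|F_L(t_L)|\ge(c_*-o(1))L^{d+1}.\tag{A.1}$$

*Step 3: undoing the dilation.* Let $t\in I$. In the power case, $f(R)=t^\alpha f(tR)$. In the logarithmic case, $f(R)=t^{-2j}f(tR)-R^{2j}\log t$, and $g$ is even. In both cases,

$$K_t(x,y)=c_t\,K(tx,ty)+E_t(x,y),$$

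where $c_t$ is bounded and the $E_t$ form a locally bounded family of entire functions on $\mathbb C^{2d}$.

By Cauchy's estimates on arbitrarily large polydiscs, $E_t$ is within $e^{-L}$ of a polynomial of degree $o(L)$ on $X'\times\theta X'$. Such a polynomial has rank $o(L^d)$. Since $tX'\subset X$ and dilations commute with $\theta$,

$$r(K_t;Ce^{-s})\le r(K;e^{-s})+o(L^d),\qquad 0\le s\le L,$$

where the rank on the right is taken on $X\times\theta X$. By (2.4) and (A.1), $\mathcal V_L(K)\ge(c_*-o(1))L^{d+1}$.

*Step 4: exhaustion.* Let $X'$ increase to $\operatorname{int}X$. Each boundary point of the Lipschitz body $X$ is the endpoint of a segment that otherwise lies in $\operatorname{int}X$. A segment is not thin at its endpoint in the complex line containing it [26]. So a psh function that is at most $-1$ on $\operatorname{int}X$ is at most $-1$ on $X$. Thus $u_{\operatorname{int}X}=u_X$, and (P2) gives $\kappa(X')\to\kappa(X)$. ∎

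### A.3. Proof of Theorem 5.3

*Reduction.* Balls of equal radii are mirror images. In general, a Möbius map $\gamma$ with its pole outside both balls makes them mirror images. The identity $|\gamma x-\gamma y|^2=|\gamma'(x)||\gamma'(y)||x-y|^2$ shows that a pure power changes only by positive smooth factors in each variable. These factors affect neither the rank asymptotics nor (3.1).

Translations along the mirror and dilations preserve $\mathcal T$. Composing $\tau$ with them takes the first ball to $Z$. It remains to compute $\mathrm{MA}(u)$ for $u=u_Z$ in the Lie ball.

Let $V$ be the Siciak extremal function of $Z$. It is continuous, it vanishes exactly on $Z$, and $\mathrm{MA}(V)$ is absolutely continuous on $Z$ [5]. Put $c=\min_{\partial\Omega}V$. For a competitor $v$ for $u$, the function equal to $\max(c(v+1),V)$ on $\Omega$ and to $V$ outside is a competitor for $V$. Hence $0\le u+1\le V/c$. So $u=-1$ on $Z$, and $\mathrm{MA}(u)$ is absolutely continuous by (P3). We only need its density for $0<|x|<e^{-b/2}$.

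*A family of one-variable functions.* For $0\le a<2/b$, define $E=E(a)>0$ by

$$\int_0^b Q_a(v)\,dv=1,\qquad Q_a(v)=\Big(\frac{a^2}4+\frac{E}{\cosh b-\cosh v}\Big)^{1/2},$$

with the principal square root. For $a\ge2/b$, put $E=0$. For $a\le 2/b$, define $A(a)\in[b,\infty]$ by $\cosh A=\cosh b+4E/a^2$. As $a$ goes from $0$ to $2/b$, $A$ decreases continuously from $\infty$ to $b$. On the punctured unit disc, set

$$U_a(e^{-y})=-\operatorname{Re}\int_0^yQ_a(v)\,dv .$$

For $a\ge2/b$, this is $U_a(t)=\frac a2\log|t|$.

For $a<2/b$, the integrand is holomorphic off the slit $t\in[e^{-A},e^{-b}]$. The form $Q_a\,dv$ is purely imaginary along the unit circle and along both sides of the slit. So $U_a$ is single-valued and harmonic off the slit. It equals $0$ on the circle and $-1$ on the slit, and it is less than $-1$ on $(0,e^{-A})$. Near $0$ it is $\frac a2\log|t|+O(1)$.

For real $y>b$ and real $\delta\to0$,

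$$U_a(e^{-y+i\delta})=U_a(e^{-y})+P_a(y)|\delta|+o(\delta),\qquad P_a(y)=\Big(\frac{E}{\cosh y-\cosh b}-\frac{a^2}4\Big)_+^{1/2}.\tag{A.2}$$

This is uniform for $0\le a\le2/b$ and locally uniform in $y$, because $Q_a$ is jointly continuous up to each side of the real axis. Since $P_a\ge0$, the function $U_a-\frac a2\log|t|$ extends subharmonically to the disc. It is nonpositive by the maximum principle.

*The extremal function.* For $t=z\cdot z\ne0$, write $z=\sqrt t\,(\mathbf a\cosh\lambda+i\mathbf b\sinh\lambda)$, with $\mathbf a,\mathbf b$ real and orthonormal and $\lambda\ge0$. Then $\|z\|=|t|^{1/2}e^\lambda$. We claim that

$$u(z)=\max_{0\le a\le2/b}\big(a\lambda+U_a(t)\big).\tag{A.3}$$

Each term equals $a\log\|z\|+(U_a(t)-\frac a2\log|t|)$. It is psh, nonpositive, and at most $-1$ on $Z$. So it is at most $u$.

For the converse, invariance under $O(d)$ gives $u=U(t,\lambda)$. Compose $u$ with $(t,\zeta)\mapsto\sqrt t\,(\mathbf e_1\cosh\zeta+i\mathbf e_2\sinh\zeta)$. This shows that $U(t,|\operatorname{Re}\zeta|)$ is psh on the pseudoconvex set $|\operatorname{Re}\zeta|<-\frac12\log|t|$. In particular, $U$ is convex and nondecreasing in $\lambda$.

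Kiselman's minimum principle [19] says that, on such a set, the infimum over $\zeta$ of a psh function independent of $\operatorname{Im}\zeta$ is psh in the remaining variables. Hence, for $a\ge0$,

$$S_a(t)=\inf_\lambda\big(U(t,\lambda)-a\lambda\big)$$

is subharmonic on the punctured disc. Taking $\lambda=0$ gives $S_a\le-1$ on $(0,e^{-b}]$. Letting $\lambda\to-\frac12\log|t|$ gives $S_a\le\frac a2\log|t|$. The maximum principle off the slit then gives $S_a\le U_a$.

By convexity, $U=\sup_{a\ge0}(a\lambda+S_a)\le\sup_{a\ge0}(a\lambda+U_a)$. For $a\ge2/b$, the last expression is $a\log\|z\|$, which decreases in $a$. This proves (A.3).

*The density.* Let $z=x+i\eta$ with $0<|x|<e^{-b/2}$. Write $t=e^{-y+i\delta}$. As $\eta\to0$, up to errors $O(|\eta|^2)$,

$$y=-2\log|x|,\qquad|\delta|=\frac{2|x\cdot\eta|}{|x|^2},\qquad\lambda=\frac{|x\wedge\eta|}{|x|^2}.$$

Let $a_*$ solve $A(a_*)=y$. For $a\le a_*$ we have $U_a(e^{-y})=-1$. For $a>a_*$ we have $P_a(y)=0$ and $U_a(e^{-y})<-1$, with a uniform gap once $a-a_*$ is bounded below. Therefore (A.2) and (A.3) give, locally uniformly in $x$,

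$$u(x+i\eta)+1=\max_{0\le a\le a_*}\frac{a\,|x\wedge\eta|+2P_a\,|x\cdot\eta|}{|x|^2}+o(|\eta|),$$

where $a_*$ and $P_a$ are now evaluated at $y=-2\log|x|$.

The maximum is the support function of the set of $\xi$ such that $|x\wedge\xi|=a$ and $|x\cdot\xi|=2P_a$ for some $a\le a_*$. For such $\xi$,

$$|x|^2|\xi|^2=a^2+4P_a^2=\frac{4E(a)}{\cosh y-\cosh b}.$$

By the definition of $E(a)$, this set is exactly $\{\xi:\Sigma(x,\xi)=2\}$. The function $\Sigma(x,\cdot)$ is a norm, since it is an integral of norms. Lemma 5.1 now gives

$$\mathrm{MA}(u)=(2\pi)^{-d}\operatorname{vol}\{\xi:\Sigma(x,\xi)\le2\}\,dx .$$

Multiplying by $2^{-d}$ gives $\mu$. The rank formula follows from the homogeneity of $\Sigma$ in $\xi$. ∎
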